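# The best contraction rate of DIRK sweeps for rotating stiff directions

Claude

*Autonomous unpublished manuscript*

**Abstract** Sweeps for spectral deferred correction methods are usually tuned on Dahlquist's equation. We determine how well they can perform on linear problems whose Jacobians at the nodes are a negative multiple of orthogonal projectors, so that the spectrum is real but the stiff directions move. The best worst-case contraction factor per sweep, over all finite blocks of DIRK sweeps, is $1-(1+o(1))/n$ on $n$ Gauss points and $1-\Theta(n^{-2})$ on $n$ Radau-IIa points. Krylov acceleration does not improve it. Lower bounds of the same orders hold for two equations, even with pivoting. In higher dimension they hold for stiff directions that turn by an arbitrarily small fixed angle between neighbouring nodes. Every factor above the optimum is achieved on all dissipative problems by repeating one fully implicit sweep whose defect is premultiplied by a full matrix.

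**Keywords** spectral deferred correction · diagonally implicit Runge-Kutta · contraction rate · lower bound

**Mathematics Subject Classification** 65L04 · 65L06 · 65F10

## 1 Introduction

Spectral deferred correction (SDC) methods [9] approach a collocation solution by sweeps that solve one implicit equation per node. Weiser [16] proposed to treat the triangular coefficient matrices of a sweep as design variables. He obtained them from an LU decomposition, which also underlies the iteration of van der Houwen and de Swart [15], and from minimax problems for single sweeps and for blocks of different sweeps. Related splittings are studied in [5,7]. Recent work treats diagonal sweeps [6], order gains [4], and differential-algebraic equations [3].

The minimax problems in [16] are posed for Dahlquist's equation on the negative real axis, with the expectation that good sweeps will remain good on more general problems. One of the tests is the Vienna equation [1], whose stiff direction rotates. We ask how much any optimization of the sweeps can achieve once such rotation is included in the test class. We are not aware of an earlier lower bound for this question that covers all sweeps.

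Some ingredients are known. Diagonal weights that make the collocation matrix coercive are the classical tool for proving solvability of the stage equations [8]. With such weights, Peaceman-Rachford splitting already gives a convergent iteration [12]. Semidefinite programs are used to analyse and design resolvent splittings in [2,13], and our construction uses the same kind of quadratic dissipation inequality. The new points are the lower bounds, their sharpness, and the resulting dependence on the grid.

In Section 2 we fix the class of sweeps and the objective. Section 3 derives lower bounds by continuing a rotation angle into the complex plane. Sweeps that come arbitrarily close to the best of these bounds are constructed in Section 4. In Section 5 we evaluate the optimum and find that the worst-case number of sweeps per digit grows like $n$ on Gauss points and like $n^2$ on Radau-IIa points.

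## 2 Sweeps on problems with moving stiff directions

Throughout, $n\ge2$, and $0<c_1<\dots<c_n\le1$ are the Gauss or the Radau-IIa points.

### 2.1 DIRK sweeps

Consider $\dot u=f(u,t)$, $u(0)=u_0\in\mathbb R^d$, on $[0,\tau]$. For the increments $y_j\approx u(\tau c_j)-u_0$, the collocation equations are

$$Dy=F(y),\qquad F(y)_j=\tau f(u_0+y_j,\tau c_j).$$

Here $D_{jl}=L_l'(c_j)$, with $L_l$ the Lagrange polynomials on $0,c_1,\dots,c_n$. Kronecker products with the identity are suppressed. A *sweep* maps $y$ to $y^+$ by

$$\hat D(y^+-y)-\hat S\big(F(y^+)-F(y)\big)=-S\big(Dy-F(y)\big).\tag{2.1}$$

The real $n\times n$ matrices $\hat D,\hat S$ are lower triangular with $\hat D_{jj}>0$ and $\hat S_{jj}\ge0$, and $S$ is any real matrix. For affine $f$, this includes both formulations of [16]. The differential one has $S=I$. The quadrature one has $S=\hat D_ED^{-1}$, where $\hat D_E$ is the implicit Euler difference matrix.

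If $F(y)=Zy+b$ with $Z$ block diagonal, the error is multiplied by

$$G(Z)=I-(\hat D-\hat SZ)^{-1}S(D-Z).$$

*Objective.* Let $\mathcal V$ consist of the matrices

$$Z=-\lambda\operatorname{diag}(\Pi_1,\dots,\Pi_n),\qquad\lambda>0,$$

with orthogonal projectors $\Pi_j$ on some $\mathbb R^d$. Each arises from an equation $\dot u=J(t)u+g(t)$ with smooth, symmetric, negative semidefinite $J$, as interpolation with a partition of unity shows. We define

$$r_n=\inf_{k\ge1}\ \inf_{\text{sweeps }1,\dots,k}\ \sup_{Z\in\mathcal V}\ \rho\big(G_k(Z)\cdots G_1(Z)\big)^{1/k}.\tag{2.2}$$

A lower bound for $r_n$ also bounds the corresponding objective in any operator norm. We may use complex Hermitian projectors, since identifying $\mathbb C^d$ with $\mathbb R^{2d}$ preserves spectral radii and Euclidean norms.

### 2.2 The grids

Let $\Omega(t)=t\prod_j(t-c_j)$. Then

$$D_{jl}=\frac{\Omega'(c_j)}{\Omega'(c_l)(c_j-c_l)}\quad(j\ne l),\qquad D_{jj}=\frac{\Omega''(c_j)}{2\Omega'(c_j)}.$$

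A diagonal change of variables preserves the class of sweeps, the class $\mathcal V$, and dissipativity at each node. We therefore assume from now on that

$$D=\Delta+K,\qquad \Delta=\operatorname{diag}(\Delta_j),\qquad K_{jl}=\frac1{c_j-c_l}\quad(j\ne l),\qquad K_{jj}=0.$$

The Gauss points are the zeros of a solution of $t(1-t)p''+(1-2t)p'+n(n+1)p=0$. The interior Radau points are the zeros of the polynomial solution of

$$t(1-t)p''+(1-3t)p'+(n^2-1)p=0.\tag{2.3}$$

Inserting these equations into the formula for $D_{jj}$ gives

$$\text{Gauss: }\ \Delta_j=\frac1{2c_j(1-c_j)};\qquad\text{Radau: }\ \Delta_j=\frac1{2c_j}\ \ (j<n),\quad\Delta_n=\frac{n^2+1}2.\tag{2.4}$$

In particular $D+D^T=2\Delta$ is positive definite.

We use two standard facts about the nodes [14, §§1.71, 8.1, 8.9]. For Gauss points, $m=\lfloor n/2\rfloor$ and fixed integers $j,l$,

$$c_{m+j}\to\tfrac12,\qquad n(c_{m+j}-c_{m+l})\to\tfrac\pi2(j-l).\tag{2.5}$$

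For Radau points and fixed $\nu\ge1$,

$$4n^2(1-c_{n-\nu})\to z_\nu^2,\tag{2.6}$$

where $z_\nu=(\nu+\frac14)\pi+O(\nu^{-1})$ are the positive zeros of the Bessel function $J_1$.

## 3 Lower bounds by rotation

The matrix $D-Z$ is invertible for all $Z\in\mathcal V$, but it can become singular when a rotation angle takes a complex value. No sweep reduces an error in its kernel. The maximum principle transfers this obstruction back to real angles.

A *rotation* is a family $\Pi(\zeta)=\operatorname{diag}(\Pi_j(\zeta))$ of idempotent matrices, with Laurent polynomial entries, that is Hermitian for $|\zeta|=1$. It is *resonant* at $\zeta_0\neq0$ if some $y\ne0$ satisfies

$$\Pi(\zeta_0)y=0,\qquad\Pi(\zeta_0)Dy=Dy.\tag{3.1}$$

**Lemma 3.1** *(a) If a rotation is resonant at $\zeta_0$, there are points $\zeta_\lambda\to\zeta_0$, as $\lambda\to\infty$, at which $D+\lambda\Pi(\zeta_\lambda)$ is singular.*

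*(b) Every square matrix polynomial $Q$ satisfies $\rho(Q(\zeta_0))\le\max_{|\zeta|=1}\rho(Q(\zeta))$ for $|\zeta_0|<1$.*

*Proof* (a) As $\lambda\to\infty$,

$$(D+\lambda\Pi)(I-\Pi+\lambda^{-1}\Pi)\to D(I-\Pi)+\Pi$$

locally uniformly in $\zeta\ne0$. The limit is singular exactly at the resonances: a null vector $x$ gives $y=(I-\Pi)x$, and (3.1) gives the null vector $y-Dy$. There is no resonance on the unit circle, where (3.1) would imply $y^*\Delta y=\operatorname{Re}y^*Dy=0$. Hurwitz's theorem for the determinants proves the claim.

(b) This is well known. Apply the scalar maximum principle to $\operatorname{tr}Q^m$ and use $\rho(Q)=\limsup_m|\operatorname{tr}Q^m|^{1/m}$. ∎

### 3.1 A planar example

Fix $j<l$, let $d=2$, and put

$$\Pi_j=I-vv^T,\quad v=(\cos\vartheta,\sin\vartheta)^T,\qquad\Pi_l=\operatorname{diag}(0,1),\qquad\Pi_i=I\quad(i\ne j,l).\tag{3.2}$$

Define $\varrho_{jl}\in(0,1)$ by

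$$\frac{(1-\varrho_{jl})^2}{4\varrho_{jl}}=\Delta_j\Delta_l(c_l-c_j)^2.\tag{3.3}$$

By (2.4),

$$\varrho_{jl}=\frac{c_j(1-c_l)}{c_l(1-c_j)}\quad\text{(Gauss)},\qquad\varrho_{jl}=\frac{c_j}{c_l}\quad\text{(Radau, }l<n).$$

**Theorem 3.1** *For any $k$ sweeps, the supremum of $\rho(G_k\cdots G_1)$ over the problems (3.2), with $\vartheta\in\mathbb R$ and $\lambda>0$, is at least $\varrho_{jl}^k$. This remains true if each sweep is triangular with respect to its own ordering of the nodes.*

*Proof* With $\zeta=e^{2i\vartheta}$, (3.2) is a rotation whose entries lie in the span of $\zeta^{-1},1,\zeta$. Take $y_j=av$, $y_l=(b,0)^T$, and $y_i=0$ otherwise. Then (3.1) reduces to

$$\Delta_ja+K_{jl}b\cos\vartheta=0,\qquad K_{lj}a\cos\vartheta+\Delta_lb=0.$$

Since $\cos^2\vartheta=(1+\zeta)^2/(4\zeta)$, there is a resonance at $\zeta_0=-\varrho_{jl}$.

Let $Z=-\lambda\Pi(\zeta)$ and

$$\tilde G=I-(D-Z)(\hat D-\hat SZ)^{-1}S.$$

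Consider the forward substitution for $(\hat D-\hat SZ)\delta=x$, in the ordering of the sweep. The components preceding node $j$ do not depend on $\zeta$. Because $\Pi_j$ is idempotent, both $\delta_j$ and $Z_j\delta_j$ are affine in $\Pi_j$. The later components depend on these with constant coefficients. Thus $\zeta\tilde G$ is a polynomial.

At $\zeta_\lambda$, a left null vector of $D-Z$ is fixed by every $\tilde G_i$. Lemma 3.1(b), applied to $\zeta^k\tilde G_k\cdots\tilde G_1$, gives a point of the unit circle at which $\rho(\tilde G_k\cdots\tilde G_1)\ge|\zeta_\lambda|^k$. At that point $\tilde G_i=(D-Z)G_i(D-Z)^{-1}$ for all $i$. Let $\lambda\to\infty$. ∎

By (2.5) and (2.6), suitable pairs give $\varrho_{jl}=1-O(n^{-1})$ on Gauss points and $\varrho_{jl}=1-O(n^{-2})$ on Radau points. Table 3.1 shows that the restriction matters for small $n$ as well. For comparison, the LU iteration on five Radau points has factor about $0.61$ for Dahlquist's equation on the whole left half-plane [5,15].

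| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Gauss | 0.07 | 0.12 | 0.24 | 0.29 | 0.37 |
| Radau-IIa | 0.11 | 0.27 | 0.51 | 0.67 | 0.77 |

**Table 3.1** Lower bounds for $r_n$ from Theorem 3.1, rounded down.

### 3.2 Certificates

A sharp bound has to use all nodes and the order in which they are visited. Let

$$U_m(r)=\operatorname{diag}(\underbrace{1,\dots,1}_{m},r^2,\dots,r^2),\qquad m=0,\dots,n.$$

A *certificate* for $r\in(0,1)$ consists of real symmetric positive semidefinite $n\times n$ matrices $X_1,\dots,X_n$, not all zero, with

$$\sum_{m=1}^n\big(U_m(r)DX_m\big)_{jj}=0,\qquad j=1,\dots,n.\tag{3.4}$$

We also allow acceleration. An *accelerated method with $k$ sweeps* turns the initial error $\eta^0$ into a real affine combination $\eta^k$ of vectors $G_{i_s}\cdots G_{i_1}\eta^0$ with $0\le s\le k$. The sweeps and the coefficients may depend on the problem. This covers GMRES preconditioned by sweeps [11].

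**Theorem 3.2** *Suppose that $r$ has a certificate, and let $k\ge1$.*

*(a) Any $k$ sweeps satisfy $\sup_{Z\in\mathcal V}\rho(G_k\cdots G_1)\ge r^k$.*

*(b) For every $\theta<1$ there are $Z\in\mathcal V$ and $\eta^0\ne0$ such that every accelerated method with $k$ sweeps satisfies $\|\eta^k\|\ge\theta r^k\|\eta^0\|$. The norm is Euclidean, with arbitrary positive node weights.*

*Proof* Write $X_m=Y_mY_m^T$ and $Y=[Y_1,\dots,Y_n]\in\mathbb R^{n\times d}$. Let $y_j,f_j\in\mathbb R^d$ be the $j$-th rows of $Y$ and $DY$. Let $R_j(\zeta)$ be the diagonal $d\times d$ matrix whose entries for the columns of $Y_m$ are $1$ if $j\le m$ and $\zeta$ otherwise. Then (3.4) says that

$$R_j(r)y_j\perp R_j(r)f_j.$$

Let $\Pi_j^0$ be the orthogonal projector onto the span of $R_j(r)f_j$, and set

$$\Pi_j(\zeta)=R_j(\zeta)^{-1}\Pi_j^0R_j(\zeta).\tag{3.5}$$

This is a rotation, and it is resonant at $r$.

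Put $Z=-\lambda\Pi(\zeta)$ and conjugate with $R=\operatorname{diag}(R_j)$. Then $RZR^{-1}$ is constant. An $n\times n$ coefficient matrix $A$ turns into the block matrix $(A_{jl}R_jR_l^{-1})$. The diagonal entries of $R_jR_l^{-1}$ are $1$ or $\zeta$ for $j\ge l$, and $1$ or $\zeta^{-1}$ for $j<l$.

Hence $R(\hat D-\hat SZ)R^{-1}$ is a block triangular polynomial of degree at most one with constant invertible diagonal blocks. Its inverse is a polynomial of degree at most $n-1$. Taking $A=SD$ and $A=S$ shows that $\zeta R(SD-SZ)R^{-1}$ is a polynomial of degree at most two. Consequently,

$$\zeta RGR^{-1}\ \text{ is a polynomial of degree at most }n+1.\tag{3.6}$$

At the point $\zeta_\lambda$ of Lemma 3.1(a), all matrices $RGR^{-1}$ fix a common vector $v\ne0$. Lemma 3.1(b) and $\lambda\to\infty$ prove (a).

For (b), take $\lambda$ so large that $\varrho=|\zeta_\lambda|<1$, and let $s(\zeta)=\sum_{i<M}(\bar\zeta_\lambda\zeta)^i$. Choose $N>M+k(n+1)$. Form the direct sum of the problems $Z(\zeta)$ over the $N$-th roots of unity, with initial errors $N^{-1/2}s(\zeta)R(\zeta)^{-1}v$. On these points $R$ is unitary, so

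$$\|\eta^0\|^2=\sigma\|v\|^2,\qquad\sigma=s(\zeta_\lambda)=\frac{1-\varrho^{2M}}{1-\varrho^2}.$$

By (3.6), the components of $\eta^k$ are $N^{-1/2}\zeta^{-k}R(\zeta)^{-1}p(\zeta)$, where $p=\sum_ip_i\zeta^i$ has degree less than $N$. Since the combination is affine, $p(\zeta_\lambda)=\zeta_\lambda^k\sigma v$. Parseval's identity and the Cauchy-Schwarz inequality give

$$\|\eta^k\|^2=\sum_i\|p_i\|^2\ge(1-\varrho^2)\|p(\zeta_\lambda)\|^2=(1-\varrho^{2M})\varrho^{2k}\|\eta^0\|^2.$$

Choose first $\lambda$ and then $M$ large. ∎

### 3.3 Slow rotation

In (3.2) the Jacobian changes abruptly from node to node. The orders of the lower bounds do not depend on this.

**Theorem 3.3** *For every $\varepsilon>0$ there are $C_\varepsilon$ and $d_\varepsilon$, independent of $n$, with the following property. Let $\mathcal V_\varepsilon\subset\mathcal V$ consist of the problems in dimension $d_\varepsilon$ whose projectors have rank two and satisfy $\|\Pi_{j+1}-\Pi_j\|\le\varepsilon$ for all $j$. Then any $k$ sweeps satisfy*

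$$\sup_{Z\in\mathcal V_\varepsilon}\rho(G_k\cdots G_1)^{1/k}\ge\begin{cases}1-C_\varepsilon n^{-1}&\text{(Gauss)},\\1-C_\varepsilon n^{-2}&\text{(Radau-IIa)}.\end{cases}$$

We first solve a limit problem on the integers. Let $H_{jl}=1/(j-l)$ for $j\ne l$ and $H_{jj}=0$. For an interval $\mathcal I\subset\mathbb Z$, write $h_j=(H_{jl})_{l\in\mathcal I}$ and $\|h\|_X^2=h^TXh$.

**Lemma 3.2** *For every $\varepsilon>0$ there are an interval $\mathcal I=\{-2M,\dots,2M\}$, $M\geq1$, and a symmetric positive definite $X\in\mathbb R^{\mathcal I\times\mathcal I}$ such that*

$$(HX)_{jj}=0\quad(j\in\mathcal I),\qquad\|h_{j+1}-h_j\|_X\le\varepsilon\|h_j\|_X\quad(j\in\mathbb Z).$$

*Proof* We superpose translates of a smooth profile and then correct the diagonal of $HX$. Let $\nabla$ be the forward difference and $\kappa_j=1/(1+j^2)$. Then $\sum\kappa_j<4$ and $\kappa*\kappa\le C\kappa$.

*The profile.* Take nonzero smooth compactly supported functions $\psi$, odd, and $\chi\ge0$, even. For large $N$ there is $\gamma=O(N^{-1/2})$ such that $a_j=\psi(j/N)+\gamma\chi(j/N)$ satisfies $(\sum a_j)^2=\|a\|^2$. Normalize both sides to one. Then $\|\nabla a\|=O(N^{-1})$.

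The convolution $H$ has a symbol of modulus $\pi-|\theta|$ on $[-\pi,\pi]$. Thus $g=Ha$ satisfies $\|g\|\to\pi$ and $\|\nabla g\|\to0$. Fix $N$ with $\|g\|\ge2$ and $\|\nabla g\|<\varepsilon$. As $|j|\to\infty$, both $g_j^2-\kappa_j$ and $(\nabla g)_j^2$ are $o(\kappa_j)$. Moreover,

$$\sum_ja_jg_j=0,\qquad\sum_jj\,a_jg_j=\tfrac12\sum_{j\ne l}a_ja_l=0.$$

So the pointwise product $ag$ equals $\nabla^2q$ for a finitely supported $q$.

*The matrix.* Put $p_s=(1-|s|/M)_+^2$, $\iota=q*\nabla p$, and $b_s=e_{s-1}+\operatorname{sign}(\iota_s)e_s$. Define

$$X=\sum_sp_s\,a_{\cdot-s}\,a_{\cdot-s}^T+\sum_s|\iota_s|\,b_sb_s^T+M^{-2}I.$$

For large $M$, all contributing vectors are supported in $\mathcal I$. The three terms contribute $\nabla\iota$, $-\nabla\iota$ and $0$ to the diagonal of $HX$.

*The estimates.* Let $P=p*\kappa$. Then $P\ge p$ everywhere and $P\ge c/M$ on $\mathcal I$. The sequence $\nabla p$ is supported in $\mathcal I$ and satisfies $|\nabla p|\le2\sqrt p/M+M^{-2}$. Hence $|\nabla p|$ and $M^{-2}1_{\mathcal I}$ are $o(P)$, uniformly on $\mathbb Z$ as $M\to\infty$. Convolution with a fixed sequence of size $O(\kappa)$ preserves this property.

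For any fixed sequence $\alpha$ with $\alpha_j=o(\kappa_j)$ it follows that

$$p*\alpha=\Big(\sum_j\alpha_j\Big)p+o(P).$$

Indeed, for finitely supported $\alpha$ the remainder is $O(|\nabla p|*\kappa)$, and a tail bounded by $\delta\kappa$ adds at most $5\delta P$. Therefore

$$\|h_j\|_X^2\ge(p*g^2)_j=P_j+\Big(\|g\|^2-\sum_l\kappa_l\Big)p_j+o(P_j)\ge(1-o(1))P_j.$$

On the other hand,

$$\|h_{j+1}-h_j\|_X^2\le\big(p*(\nabla g)^2\big)_j+C\big((|\iota|+M^{-2}1_{\mathcal I})*\kappa\big)_j\le\big(\|\nabla g\|^2+o(1)\big)P_j.$$

Take $M$ large. ∎

*Proof of Theorem 3.3* Take $\mathcal I$ and $X$ from Lemma 3.2 for $\varepsilon/2$. Relabel the nodes so that a chosen node has index $0$. For a length $h>0$ put $x_j=(c_j-c_0)/h$. Suppose that, for some $N>2M$ and $\delta>0$,

$$|x_j-j|\le\delta,\qquad h\Delta_j\le\delta\qquad(|j|\le N).\tag{3.7}$$

*The certificate.* Let $b=e_0+e_1$, and let $U(r)$ be the matrix $U_m(r)$ that jumps between nodes $0$ and $1$. For small $\beta>0$ we look for $r$ and a symmetric $X'$ supported on $\mathcal I\times\mathcal I$ with

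$$(hDX')_{jj}+\beta\big(U(r)hDbb^T\big)_{jj}=0,\qquad j\in\mathcal I.\tag{3.8}$$

Outside $\mathcal I$ these equations hold trivially. For the limit data $x_j=j$, $h\Delta_j=0$, a solution is $X'=X-\beta bb^T\succ0$, $r=1$. There the derivatives with respect to the entries $X'_{j,j+1}$ and to $r$ are $e_{j+1}-e_j$ and $2\beta e_1$, which span $\mathbb R^{\mathcal I}$. For small $\delta$, the implicit function theorem gives a nearby solution. Summing (3.8) yields

$$\frac{\beta(1-r^2)}{x_1-x_0}=\sum_{j\in\mathcal I}h\Delta_jX'_{jj}+\beta h(\Delta_0+r^2\Delta_1).$$

Thus $0<1-r\le C\max_{\mathcal I}h\Delta_j$. Since $U_n=I$, the matrices $X'$ and $\beta bb^T$ form a certificate for $r$.

*The projectors.* Let $d_j$ be the $j$-th row of $hD$, restricted to $\mathcal I$. For $|\zeta|=1$, the projector (3.5) has the range spanned by

$$\big(X'^{1/2}d_j,\ \omega_j\sqrt\beta\,b^Td_j\big)\in\mathbb C^{|\mathcal I|+1},\qquad|\omega_j|\le1.$$

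The lines spanned by $d_j$ and $h_j$ are close, uniformly in $j$, if $N$ is large and $\delta$ is small. For $|j|\le N$ this follows by continuity. For $|j|>N$ both are close to the line spanned by $(1,\dots,1)^T$.

Choose $\beta$ small, then $N$ large, and then $\delta$ small. Since $X$ is invertible, each $\Pi_j(\zeta)$ is then within $\varepsilon/4$ of the projector onto $(X^{1/2}h_j,0)$. By Lemma 3.2, consecutive projectors of the latter kind differ by at most $\varepsilon/2$. Hence the problems used in the proof of Theorem 3.2(a) belong to $\mathcal V_\varepsilon$, with $d_\varepsilon=2|\mathcal I|+2$.

*The grids.* On Gauss points, (2.5) gives (3.7) around the middle node for large $n$, with $h=\pi/(2n)$. On Radau points, choose the node $c_{n-\nu}$ with $\nu>N$ large but fixed, and let $h$ be an adjacent gap. Since $z_{\nu+1}^2-z_\nu^2\sim2\pi^2\nu$, (2.6) gives (3.7) for large $n$, with $h=O(n^{-2})$. In both cases the relevant $\Delta_j$ stay bounded. The remaining $n$ are covered by enlarging $C_\varepsilon$. ∎

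## 4 Nearly optimal DIRK sweeps

We now show that a good sweep exists whenever there is no certificate. For $W=\operatorname{diag}(w_j)$ let

$$M_m=WU_m(r)D+D^TU_m(r)W,\qquad m=0,\dots,n.\tag{4.1}$$

Note that $M_0=r^2M_n$. We call $r\in(0,1)$ *feasible* if some real $W$ makes all $M_m$ positive definite. The diagonal of $M_n$ then shows that $w_j>0$. The feasible set is open, and $W=I$ shows that it contains all $r$ close to one.

We call $f$ *dissipative* if it is continuous and $\langle f(u,t)-f(v,t),u-v\rangle\le0$ for all $u,v\in\mathbb R^d$ and all $t$. The collocation equations and the equations at each node of a sweep are then strongly monotone, and hence uniquely solvable. Let $y^*$ be the collocation solution.

**Theorem 4.1** *A number $r\in(0,1)$ is feasible if and only if $r>r_n$. Otherwise it has a certificate. For every feasible $r$ there is one sweep (2.1), with $\hat S=I$, whose iterates satisfy*

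$$\|y^k-y^*\|\le Cr^k\|Dy^0-F(y^0)\|\tag{4.2}$$

*for all dissipative $f$. The sweep and $C$ depend only on the grid and on $r$.*

*Proof* Let $r$ be feasible. Choose a feasible $r'<r$ and form positive definite matrices (4.1) for $r'$.

*One node.* With $\mu_j=(1-r'^2)w_j$ and $d_j=D^Te_j$,

$$M_j=M_{j-1}+\mu_j(e_jd_j^T+d_je_j^T).$$

Set

$$\sigma_j=\left(\frac{d_j^TM_j^{-1}d_j}{e_j^TM_j^{-1}e_j}\right)^{1/2},\qquad u=M_j^{-1}(\sigma_je_j+d_j),\qquad q_j=\mu_ju,$$

and $\gamma=u^TM_ju$. The choice of $\sigma_j$ gives $\sigma_je_j^Tu=d_j^Tu=\gamma/2$. Therefore

$$0\le u^TM_{j-1}u=\gamma-\frac{\mu_j\gamma^2}{2\sigma_j},$$

so $\mu_j\gamma\le2\sigma_j$. Expanding both sides now shows, for $x\in\mathbb R^n$ and $\delta\in\mathbb R$,

$$\|x+q_j\delta\|_{M_j}^2\le\|x\|_{M_{j-1}}^2+2\mu_j(x_j+\delta)(d_j^Tx+\sigma_j\delta).$$

Since $(x_j+\delta)\delta\ge-x_j^2/4$, there is a constant $C_0$ such that, for all $\epsilon>0$,

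$$\|x+q_j\delta\|_{M_j}^2\le(1+C_0\epsilon)\|x\|_{M_{j-1}}^2+2\mu_j\big\langle x_j+\delta,\ d_j^Tx+(\sigma_j+\epsilon)\delta\big\rangle.\tag{4.3}$$

Summing over components extends this to $x_i,\delta\in\mathbb R^d$.

*The sweep.* Let $Q=[q_1,\dots,q_n]$, and let $\operatorname{low}$ denote the strictly lower triangular part. Put

$$L_1=I+\operatorname{low}(Q),\qquad L_2=\operatorname{diag}(\sigma_j+\epsilon)+\operatorname{low}(DQ),\qquad B=L_2-DL_1.$$

The matrix $B$ is a fixed matrix plus $\epsilon I$. We can thus choose $\epsilon>0$ such that $B$ is invertible and $(1+C_0\epsilon)^nr'^2\le r^2$. Define

$$\hat S=I,\qquad\hat D=L_2L_1^{-1},\qquad S=BL_1^{-1}QB^{-1}.\tag{4.4}$$

Then $\hat D$ is lower triangular with positive diagonal.

*Contraction.* For an iterate $y$, let $\eta=y-y^*$ and $\phi=F(y)-F(y^*)$. Define $\delta=B^{-1}(\phi-D\eta)$ and $x=\eta-L_1\delta$. Then

$$\eta=x+L_1\delta,\qquad\phi=Dx+L_2\delta,\qquad\hat D\eta-\phi=BL_1^{-1}x.\tag{4.5}$$

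The sweep reads $\hat D\eta^+-\phi^+=\hat D\eta-\phi+SB\delta$. By (4.4) and (4.5), this means $x^+=x+Q\delta$.

Apply (4.3) to $x+\sum_{l<j}q_l\delta_l$ and $\delta_j$, for $j=1,\dots,n$. By (4.5), the inner product on the right is $\langle\eta_j,\phi_j\rangle\le0$. Hence

$$\|x^+\|_{M_n}^2\le(1+C_0\epsilon)^n\|x\|_{M_0}^2\le r^2\|x\|_{M_n}^2.$$

Test row $j$ of the last equation in (4.5) with $\eta_j$. Induction on $j$ gives $\|\eta\|\le C\|x\|$. Furthermore, $\langle\eta,D\eta-\phi\rangle\ge\langle\eta,\Delta\eta\rangle$ gives $\|\eta\|\le C\|D\eta-\phi\|$, and therefore $\|x\|\le C\|D\eta-\phi\|$. This proves (4.2). In particular $r_n\le r$ for every feasible $r$, and openness gives $r_n<r$.

*The alternative.* Suppose that $r$ is not feasible. The linear space of tuples $(M_1,\dots,M_n)$ then misses the open cone of positive definite tuples. By separation, a nonzero positive semidefinite tuple $(X_m)$ satisfies

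$$0=\sum_m\operatorname{tr}(M_mX_m)=2\sum_jw_j\sum_m\big(U_m(r)DX_m\big)_{jj}$$

for all $w$. This is a certificate, and Theorem 3.2 gives $r\le r_n$. ∎

Thus the infimum (2.2) is unchanged if only $k=1$ is admitted. Since $0<r_n<1$, the number $r_n$ itself has a certificate, so Theorem 3.2(b) holds with $r=r_n$.

**Remark 4.1** For $n=2$, the weights $w=(r,1)$ make (4.1) positive definite whenever $r>\varrho_{12}$. The planar example is then optimal. We obtain $r_2=7-4\sqrt3$ on Gauss points and $r_2=(13-4\sqrt{10})/3$ on Radau points.

## 5 Optimal rates on Gauss and Radau grids

Let $\tilde K=\Delta^{-1/2}K\Delta^{-1/2}$, and let $K_m$ be its block with rows $1,\dots,m$ and columns $m+1,\dots,n$. For $W=I$ and $0<m<n$, the matrix $M_m$ is congruent to

$$2I+(r^{-1}-r)\begin{pmatrix}0&K_m\\K_m^T&0\end{pmatrix},$$

while $M_n=2\Delta$. If $\|K_m\|\le\ell$ for all $m$, Theorem 4.1 therefore gives

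$$r_n\le\frac{\ell}{1+\sqrt{1+\ell^2}}\le1-\frac1{\ell+1}.\tag{5.1}$$

### 5.1 Gauss points

**Theorem 5.1** *On Gauss points, $r_n\le1-1/n$ and $\lim_{n\to\infty}n(1-r_n)=1$.*

*Proof* The skew-symmetric matrix $\tilde K$ is similar to $\Delta^{-1}D-I$. Put $x=2t-1$ and write the collocation polynomials as $(1+x)u(x)$. By (2.4), this matrix represents $u\mapsto(1-x^2)u'-xu$ modulo the Legendre polynomial $P_n$. We have

$$(1-x^2)P_k'-xP_k=\frac{k^2P_{k-1}-(k+1)^2P_{k+1}}{2k+1}.$$

In the basis $P_0,\dots,P_{n-1}$ all absolute column sums are at most $n-1$. So $\|\tilde K\|=\rho(\tilde K)\le n-1$, and (5.1) gives the upper bound.

By Theorem 3.1, $a=\limsup n(1-r_n)$ is finite. It remains to show $a\le1$. Along a subsequence choose feasible $r$ with $n(1-r)\to a$, and corresponding weights. Number the nodes from the middle and normalize $w_0=1$. The $2\times2$ principal minors of $M_n$ give

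$$(w_{j+1}-w_j)^2\le4\Delta_j\Delta_{j+1}(c_{j+1}-c_j)^2w_jw_{j+1}.$$

By (2.5) and a diagonal argument, we may assume that $n(w_j-1)\to\Lambda_j$ for every $j\in\mathbb Z$, with $|\Lambda_{j+1}-\Lambda_j|\le2\pi$.

Let $x$ be a finitely supported real sequence. Test both $M_n$ and the matrix (4.1) that jumps after node $m$ with $x$ shifted by $m$. Passing to the limit and multiplying by $\pi/2$ gives

$$2\pi\|x\|^2+\sum_{j\ne l}\frac{\Lambda_{j+m}-\Lambda_{l+m}}{j-l}x_jx_l\ge\max\{0,4a\mathcal H(x)\},\qquad\mathcal H(x)=\sum_{l\le0<j}\frac{x_jx_l}{j-l}.$$

Average over $m=1,\dots,N$ along a sequence for which $\Lambda_N/N$ has a limit $\beta$. The sums telescope, and we obtain

$$(2\pi-\beta)\|x\|^2+\beta\Big(\sum_jx_j\Big)^2\ge\max\{0,4a\mathcal H(x)\}.$$

Long constant vectors show that $\beta\ge0$. Hence $4a\mathcal H(x)\le2\pi\|x\|^2$ whenever $\sum x_j=0$. Such finitely supported sequences are dense in $\ell^2(\mathbb Z)$. The Hilbert matrix $(1/(j+l-1))_{j,l\ge1}$ has norm $\pi$ [10, Chap. IX], so $\mathcal H$ is continuous with $\sup\mathcal H(x)/\|x\|^2=\pi/2$. It follows that $a\le1$. ∎

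### 5.2 Radau-IIa points

Near $t=1$ the Radau nodes have distances of order $n^{-2}$, while their entries $\Delta_j$, apart from the last, remain close to $1/2$. On Gauss points these entries grow towards both ends. This accounts for the different orders.

**Theorem 5.2** *On Radau-IIa points with $n\ge3$,*

$$\frac{c_{n-2}}{c_{n-1}}\le r_n\le1-\frac{\sqrt6}{n^2}.$$

*In particular, all limit points of $n^2(1-r_n)$ lie between $\sqrt6>2.44$ and $(z_2^2-z_1^2)/4<8.64$.*

*Proof* The lower bound and its asymptotics follow from Theorem 3.1 and (2.6).

For the upper bound let $\theta_{jl}=4c_jc_l/(c_j-c_l)^2$. By (2.4), $\tilde K_{jl}^2=\theta_{jl}$ for $j<l<n$, and $\tilde K_{jn}^2=\theta_{jn}/(n^2+1)$. The matrix $\operatorname{diag}(c_j)D$ represents $t\,d/dt$ on the span of $t,\dots,t^n$, so its eigenvalues are $1,\dots,n$. The trace of its square gives

$$\sum_{j<l}\theta_{jl}=\frac{n-1+(n^2+1)^2}2-\frac{n(n+1)(2n+1)}3.$$

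Equation (2.3) and its derivative give $p'/p=(n^2-1)/2$ and $p''/p'=(n^2-4)/3$ at $t=1$. Thus

$$\sum_{j<n}\theta_{jn}=4\left[\Big(\frac{p'}p\Big)^2-\frac{p''}p-\frac{p'}p\right]_{t=1}=\frac{(n^2-1)^2}3.$$

Combining the two identities yields

$$\sum_{j<l}\tilde K_{jl}^2=\frac{(n-1)(n-2)(n^2-n-1)}6+\frac{(n^2-1)^2}{3(n^2+1)}\le\frac{(n-1)^2}6\big(n(n-2)+4\big)\le\frac{n^2(n-1)^2}6.$$

So (5.1) applies with $\ell=n(n-1)/\sqrt6$, and $\ell+1\le n^2/\sqrt6$ for $n\ge3$. ∎

## Conclusion

When the stiff directions move, a real spectrum does not permit sweeps that contract uniformly in the number of nodes. In the worst case, order $n$ sweeps per digit are necessary and asymptotically sufficient on Gauss points, and order $n^2$ on Radau-IIa points. Neither blocks of different sweeps nor Krylov acceleration improve on the best rate approached by repeating one sweep.

The hard problems depend on $n$. Theorem 3.3 limits the rotation between neighbouring nodes, not over the whole step, so the bounds do not exclude fast convergence on a fixed problem with small time steps. The lower bounds apply to both formulations in [16]. The sweeps (4.4) use a more general matrix $S$, and no gain of order per sweep is claimed for them. It remains open whether the two classical formulations can approach $r_n$, and whether $n^2(1-r_n)$ has a limit on Radau points.
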